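# On the Least Mean Integral Square Error of Estimators of a Bivariate Density

Claude

*Autonomous unpublished manuscript*

A density $p(x)\in L_2(R^2)$ is to be estimated from $n$ independent observations by an average of shifted square integrable kernels. Suppose that its characteristic function is bounded in modulus by $Ae^{-p_1|t_1|-p_2|t_2|}$, where $p_1,p_2>0$. We give a short proof of the theorem of Mirzachmedov and Chashimov that, under a complementary lower condition on the characteristic function, the least mean integral square error is asymptotic to $\ln^2 n/(8\pi^2p_1p_2n)$. Their lower condition, as printed, is incompatible with the upper bound. We use a corrected one and show that it is also necessary. Their second theorem, on estimators of exponential type, is false as printed. We prove it when the generating function of the estimator vanishes at infinity.

## 1. INTRODUCTION

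Suppose that $X_1,\dots,X_n$ are independent random vectors in $R^2$ with a common density $p(x)\in L_2$. A real kernel $K_n\in L_2$ determines an estimator and its mean integral square error,

$$\hat p_n(x)=\frac1n\sum_{j=1}^nK_n(x-X_j),\qquad I_n=E\int[\hat p_n(x)-p(x)]^2\,dx .$$

Integrals without limits are taken over $R^2$. Write $f$ for the characteristic function of $p$ and $k_n$ for the Fourier transform of $K_n$. Put $g=|f|^2$. Then $0\le g\le1$, and $g$ is integrable because $p\in L_2$.

The transform of $\hat p_n$ is $k_n$ times the empirical characteristic function, which has mean $f$ and variance $(1-g)/n$. Hence Plancherel's theorem gives

$$(2\pi)^2I_n=\int\Big\{\frac1n|k_n|^2(1-g)+g\,|1-k_n|^2\Big\}\,dt. \tag{1}$$

The integrand equals

$$\frac{1+(n-1)g}{n}\,|k_n-k_n^*|^2+\frac{g(1-g)}{1+(n-1)g},\qquad k_n^*=\frac{ng}{1+(n-1)g}.$$

Since $k_n^*$ is real, even and square integrable, it is the transform of an admissible kernel. The least error $I_n^*$ therefore satisfies

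$$(2\pi)^2I_n^*=\int\frac{g(1-g)}{1+(n-1)g}\,dt. \tag{2}$$

These formulas go back to Watson and Leadbetter [1], who found the asymptotics of $I_n^*$ on the line for exponentially decreasing $f$. For related univariate results see Davis [2]. Upper bounds obtained by cutting off the frequencies at a logarithmic level can be found in [3] and [4].

The bivariate theorem is due to Mirzachmedov and Chashimov [5], and theirs is the only earlier proof known to us. They compare the integral with a model integral, estimate the difference on four regions, and evaluate the model by series taken from tables.

The proof in Section 2 needs none of these steps. After a change of scale, the integrand of (2), multiplied by $n-1$, tends in $L_1$ to the indicator of a rhombus, whose area gives the constant. A logarithmic change of scale is already applied to the error term in [5], following [1]. Here it is applied to the whole integral and combined with a covering of the rhombus by rectangles. Section 3 treats estimators of exponential type by a similar scaling. Section 4 illustrates why the hypotheses of [5] have to be amended.

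## 2. LIMIT BEHAVIOUR OF $I_n^*$

Fix $p_1,p_2>0$ and put

$$\|t\|=2p_1|t_1|+2p_2|t_2|,\qquad W(v)=\frac14\int_{-1}^1\int_{-1}^1\frac{dt_1\,dt_2}{1+e^{\|v\|}g(v_1t_1,v_2t_2)} .$$

Exponential decrease of $f$ will be expressed by the following bivariate form of the conditions of [1]:

**(a)** $g(t)\le A^2e^{-\|t\|}$ for all $t$, with a constant $A>0$;

**(b′)** $W(\lambda z)\to0$ as $\lambda\to\infty$, for each fixed $z$ with $z_1,z_2>0$.

Condition (a) is the same as in [5]. The relation of (b′) to condition (b) of [5] is explained after the proof.

**Theorem 1.** *If (a) and (b′) hold, then*

$$\lim_{n\to\infty}\frac{n}{\ln^2n}\,I_n^*=\frac1{8\pi^2p_1p_2}. \tag{3}$$

**Proof.** Let

$$w_\lambda(u)=\frac1{1+e^\lambda g(\lambda u)},\qquad \Delta=\{u:\|u\|<1\}.$$

The rhombus $\Delta$ has area $|\Delta|=1/(2p_1p_2)$. With $\lambda=\ln(n-1)$ and $t=\lambda u$, formula (2) becomes

$$(2\pi)^2\,\frac{n-1}{\lambda^2}\,I_n^*=\int[1-w_\lambda(u)]\,[1-g(\lambda u)]\,du .$$

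Omitting the second factor changes the integral by at most $\lambda^{-2}\int g\,dt$. By (a), $0\le 1-w_\lambda(u)\le A^2e^{\lambda(1-\|u\|)}$, so the contribution of $\{\|u\|>1\}$ tends to zero by dominated convergence. Thus (a) alone gives

$$(2\pi)^2\,\frac{n-1}{\lambda^2}\,I_n^*=|\Delta|-\int_\Delta w_\lambda\,du+o(1). \tag{4}$$

If $z_1,z_2>0$ and $\|z\|=1$, the mean of $w_\lambda$ over the rectangle $R_z=(-z_1,z_1)\times(-z_2,z_2)$ is exactly $W(\lambda z)$, which tends to zero by (b′). These open rectangles have union $\Delta$. For $0<r<1$, finitely many of them therefore cover the compact set $\{\|u\|\le r\}$. Since $0\le w_\lambda\le1$, it follows that

$$\limsup_{\lambda\to\infty}\int_\Delta w_\lambda\,du\le(1-r^2)\,|\Delta| .$$

Letting $r\to1$, we obtain (3) from (4). ∎

**Remark 1 (necessity).** *Under (a), relation (3) implies (b′).*

It suffices to consider $\|z\|=1$. As $R_z\subset\Delta$, relations (3) and (4) show that $W(\mu z)\to0$ when $\mu\to\infty$ through the logarithms of integers. Given $\lambda>0$, take $\mu=\ln\lceil e^\lambda\rceil$. Then $e^\lambda\le e^\mu\le2e^\lambda$, and so

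$$W(\lambda z)=\frac1{\lambda^2|R_z|}\int_{\lambda R_z}\frac{dt}{1+e^\lambda g(t)}\le 2\,\frac{\mu^2}{\lambda^2}\,W(\mu z)\to0 .$$

Consequently Theorem 1 covers every density for which (a) and (3) are both true.

**Remark 2 (the printed hypothesis).** In place of (b′), the paper [5] assumes

$$\lim_{v_1,v_2\to\infty}\int_0^1\int_0^1\frac{dt_1\,dt_2}{1+e^{\|v\|/2}g(v_1t_1,v_2t_2)}=0. \tag{b}$$

Its proof passes to the first quadrant as though $g$ were even in each variable. For such $g$ the integral in (b) is at least $W(v)$, so (b′) is the weaker requirement.

In fact (b) asks too much, whether or not $g$ has this symmetry. By (a), the denominator is at most $1+A^2$ on $[\frac12,1]^2$, so the integral is never less than $1/(4+4A^2)$. Read literally, Theorem 1 of [5] is thus true but applies to no density. By Remark 1, every valid version of it obtained by replacing (b) is contained in Theorem 1 above.

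## 3. LIMIT BEHAVIOUR OF $I_n$

The estimators of exponential type in [5] are given by

$$k_n(t)=h\big(a_ne^{\alpha|t_1|},\,a_ne^{\alpha|t_2|}\big),\qquad a_n=Dn^{-b},\quad D>0,$$

where the real generating function $h$ satisfies

$$h\in L_2(R^2),\qquad |h|\le B,\qquad |1-h(x)|\le B_1|x_1x_2|\ \text{ for } |x_1|,|x_2|\le1. \tag{5}$$

**Theorem 2.** *Assume (a) and (5), and let $b\ge\frac12$ and $0<\alpha\le\min(p_1,p_2)$. Put $c=(b/(\pi\alpha))^2$. Then*

$$c\le\liminf_{n\to\infty}\frac{n}{\ln^2n}\,I_n\le\limsup_{n\to\infty}\frac{n}{\ln^2n}\,I_n\le(1+B^2)\,c .$$

*If in addition $h(x)\to0$ as $|x|\to\infty$, the limit exists and equals $c$.*

In [5] the limit $c$ is asserted for $b>\frac12$ without the additional assumption. Example 3 refutes that assertion.

**Proof.** Let $T=\alpha^{-1}\ln(1/a_n)$, so that $T\sim(b/\alpha)\ln n$, and take $n$ so large that $T>0$. On the square $[-T,T]^2$, conditions (a) and (5) give $|f|\,|1-k_n|\le AB_1a_n^2$. By (a), the integral of $g$ outside this square is at most $2A^2a_n^2/\alpha^2$. Hence

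$$\int g\,|1-k_n|^2\,dt=O(T^2a_n^4+a_n^2)=O(1/n).$$

Also $\int k_n^2g\,dt\le B^2\int g\,dt$.

In each quadrant substitute $x_i=a_ne^{\alpha|t_i|}$, so that $dt=dx/(\alpha^2x_1x_2)$. On the region $|t_1|+|t_2|\ge2T$ we have $x_1x_2\ge1$, and the integral of $k_n^2$ over this region is therefore at most $4\alpha^{-2}\int h^2dx$. Putting $t=Tu$ in what remains of (1), we get

$$(2\pi)^2nI_n=T^2\int_{|u_1|+|u_2|<2}h^2\big(a_n^{1-|u_1|},\,a_n^{1-|u_2|}\big)\,du+O(1). \tag{6}$$

The integrand lies between $0$ and $B^2$. By (5) it tends to $1$ on the square $(-1,1)^2$, which has area $4$. The rest of the domain also has area $4$, and there the integrand tends to zero almost everywhere if $h$ vanishes at infinity. Both assertions follow by bounded convergence. ∎

## 4. EXAMPLES

**Example 1.** For a product of two Cauchy densities, $f(t)=e^{-p_1|t_1|-p_2|t_2|}$, and (a) holds. The integrand of $W(\lambda z)$ is

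$$\Big[1+\exp\Big\{2\lambda\sum_{i=1}^2p_iz_i(1-|t_i|)\Big\}\Big]^{-1}.$$

It tends to zero on $(-1,1)^2$, so (b′) holds and Theorem 1 applies. The case $p_1=p_2=1$ is the first example of [5]. The integral in (b), by contrast, is identically $\frac12$, as the substitution $t_i\mapsto1-t_i$ shows.

**Example 2.** It is not enough to correct the exponent in (b) and keep the integration over one quadrant. Take $p_1=p_2=1$ and

$$f(t)=e^{-|t_1|-|t_2|}\,\psi(t),\qquad \psi(t)=\int_0^1\exp\{-[\theta t_1-(1-\theta)t_2]^2\}\,d\theta .$$

Here $\psi$ is the characteristic function of a mixture of degenerate normal laws. Thus $f$ is the characteristic function of a bounded density, and (a) holds.

If $t_1t_2>0$, the expression in square brackets has a zero in $[0,1]$, and its slope in $\theta$ has modulus $|t_1|+|t_2|$. It therefore lies in $[-1,1]$ on a subinterval of length at least $1/(1+|t_1|+|t_2|)$. If $t_1t_2<0$, its modulus is at least $\min(|t_1|,|t_2|)$. Hence

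$$\psi(t)\ge\frac{e^{-1}}{1+|t_1|+|t_2|}\quad(t_1t_2>0),\qquad \psi(t)\le e^{-\min(t_1^2,\,t_2^2)}\quad(t_1t_2<0).$$

By the first inequality and bounded convergence, (b) holds with $e^{\|v\|}$ in place of $e^{\|v\|/2}$. Inside $\Delta$, however, $w_\lambda(u)$ tends to $0$ for $u_1u_2>0$ and to $1$ for $u_1u_2<0$. Formula (4) gives

$$\lim_{n\to\infty}\frac{n}{\ln^2n}\,I_n^*=\frac1{16\pi^2},$$

which is half the value in (3).

**Example 3.** Let $h$ be the indicator of $\{|x_1|\le1,\ |x_1|x_2^2\le1\}$. This set has area $8$ and contains $[-1,1]^2$, so (5) holds. Take any density satisfying (a), and any $b$ and $\alpha$ allowed in Theorem 2.

The integrand in (6) is then the indicator of $\{|u_1|\le1,\ |u_1|+2|u_2|\le3\}$. This hexagon lies in $\{|u_1|+|u_2|\le2\}$ and has area $5$. Therefore

$$\lim_{n\to\infty}\frac{n}{\ln^2n}\,I_n=\frac54\Big(\frac b{\pi\alpha}\Big)^2 ,$$

contrary to Theorem 2 of [5]. The error there is in Lemma 1: the condition $h\in L_2$ does not make the strips $x_1<1<x_2$ and $x_2<1<x_1$ negligible.
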